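\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz-cd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbf{C}}
\newcommand{\Set}{\mathbf{Set}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\dto}{\rightsquigarrow}

\title{Impossibility and Complexity of Version Merging in Hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an audit trail based on sesqui-pushout rewriting, the difference between two versions is a span that may add, delete, clone and fuse elements, and consecutive differences are composed. We ask whether diverged versions can be merged in a way that respects this composition. We prove that, already for finite sets, no everywhere-defined merge does so while being invariant under renaming, ignoring an unchanged branch and treating disjoint parts separately. A merge with these properties must therefore report conflicts. For finite hierarchies of directed multigraphs, we then consider the partial merges that also keep track of ancestry and extend sesqui-pushout rewriting and pullbacks. We show that there is a least one, the bipushout of spans, and that its conflicts are decidable. For chains of $h$ graphs, the absence of conflict is co-$h$-NEXPTIME-complete, and it is TOWER-complete when $h$ is part of the input. For fixed $h$, the worst-case size of the merged version is a tower of exponentials of height $h+2$.
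\end{abstract}

\section{Introduction}

The goal of this work is to determine how far version control is possible for graphs, and hierarchies of graphs, whose updates can clone and fuse elements. (We say \emph{fuse} for elements and keep \emph{merge} for versions.) The question comes from the audit trail of Harmer and Oshurko \cite{HO}. Their system stores one version of a knowledge corpus and represents any other by a \emph{delta}, obtained by composing the sesqui-pushout (SqPO) rewrites that separate the two. It merges two versions by gluing them along their delta. This does not always keep the work of the curators: if one branch clones a node and the other does nothing, the gluing undoes the cloning. One would like a merge that keeps the updates of both branches and agrees with the composition of deltas, so that merging after every update and merging once at the end give the same corpus. Patch theory provides such a merge for text files \cite{MG}.

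We prove three results on this problem.
\begin{enumerate}
\item \emph{No such merge can always succeed} (Section~\ref{s:nogo}). We call a merge operation a \emph{policy} if it is invariant under renaming, ignores an unchanged branch, treats disjoint parts separately and respects composition. No policy on finite sets is total. The contradiction arises from one update of a two-element set, and it disappears if either cloning or fusion is forbidden.
\item \emph{SqPO rewriting determines a partial merge} (Section~\ref{s:least}). A policy is \emph{standard} if it keeps track of ancestry, merges with an addition by SqPO rewriting, and merges two updates that only clone and delete by pullback. For finite hierarchies of multigraphs, the least standard policy is the bipushout of spans. In particular, a bipushout of finite deltas is finite whenever it exists, and is forced by finitely many SqPO rewrites and pullbacks.
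\item \emph{Each level of a hierarchy costs exactly one exponential} (Section~\ref{s:complexity}). For chains $G_h\to\dots\to G_1$ of multigraphs, deciding whether the least standard policy can merge two versions is co-$h$-NEXPTIME-complete. It is thus coNEXPTIME-complete for a single graph and co-2-NEXPTIME-complete for a graph with a schema. Every standard policy returns, on some inputs, a version whose size is a tower of height $h+2$.
\end{enumerate}

\subsection*{Related work}

Our composition axiom is the usual law for residuals \cite{Stark}, which also underlies operational transformation \cite{EG}. The view of a merge as a pushout of patches is developed by Mimram and Di Giusto \cite{MG}. For graphs, Ehrig, Ermel and Taentzer \cite{EET} merge spans of monos, which neither clone nor fuse. Spans that do not clone are partial morphisms, and their pushouts are the basis of single-pushout rewriting \cite{Lowe93}. Rewriting in more general categories of spans was studied in \cite{MRTV,Lowe10}, and the \emph{sequential} composition of arbitrary SqPO rules is treated by Behr, Harmer and Krivine \cite{BHK}. We know of no earlier impossibility, decidability or complexity theorem for merging versions in the presence of both cloning and fusion.

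Several kinds of bipushouts of spans are known. For two ordinary arrows, Van Kampen pushouts are bipushouts \cite{HS}, and in presheaves they are recognized by the absence of cycles (see K\"onig and Wolter \cite{KW}, who build on work of L\"owe). For an arrow and a reversed arrow, they are given by dependent products \cite{Street}. A related homotopical fact is that free $\mathbb{E}_\infty$-monoids are closed under pullbacks \cite{BS}. Lemma~\ref{l:criterion}, which we use as a tool, adapts the ideas of \cite{HS,KW} to two arbitrary spans. It quantifies over infinitely many, possibly infinite, structures, so it gives neither finiteness nor an algorithm by itself. Our lower bounds use the classical encoding of computations by dominoes \cite{BGG}; their growth with the depth recalls that of iterated stack automata \cite{Eng}.

\section{Preliminaries}

In this section we fix our conventions for hierarchies, deltas and rewriting, and state what we ask of a merge. We abbreviate pullback, pushout and final pullback complement to PB, PO and PBC.

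\subsection{Hierarchies, Deltas and SqPO Rewriting}

A \emph{signature} is a finite category $\Sig$ with no cycle of non-identity arrows. Its objects are \emph{sorts}. The \emph{height} of a sort is the length of a longest chain of non-identity arrows out of it, and the height of $\Sig$ is the greatest height of a sort. We work in the functor category $\C=\Set^{\Sig}$ and write $f\cdot x$ for the action of an arrow on an element.

Sets have a signature of height $0$. \emph{Graphs}, by which we mean directed multigraphs, have the signature $E\rightrightarrows V$. A \emph{hierarchy} of graphs \cite{HOKR} is a commutative diagram of graphs over a finite directed acyclic graph, its \emph{skeleton}. Its signature is the product of $E\rightrightarrows V$ with the reachability order of the skeleton. This has height $h$ when a longest path of the skeleton has $h$ nodes.

A \emph{delta} $\delta:X\dto Y$ is a span $X\leftarrow D\to Y$ in $\C$. An element of $D$ over $x$ and $y$ records that $x$ is an \emph{ancestor} of $y$. Deltas compose by PB, and equations between deltas are meant up to isomorphism of spans. A delta is \emph{restrictive} if its right leg is invertible and \emph{expansive} if its left leg is invertible. If the other leg is a mono, it is called a \emph{deletion} or an \emph{addition} respectively. Every delta is a restrictive delta followed by an expansive one.

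The SqPO rewrite \cite{SqPO} of $G$ by a rule $\rho:L\dto R$ at a mono $m$ is the diagram
\[
\begin{tikzcd}
L \arrow[d,tail,"m"'] & P \arrow[l]\arrow[r]\arrow[d,tail] & R \arrow[d,tail,"m^+"]\\
G & G^- \arrow[l]\arrow[r] & G^+
\end{tikzcd}
\]
whose right square is a PO and whose left square is a PBC. The latter means that it is a PB and that, for every $A\to G$, pulling back is a bijection from arrows $A\to G^-$ over $G$ to arrows $L\times_G A\to P$ over $L$. We write $m_*\rho:G\dto G^+$ for the bottom row. Viewing monos as additions, we have $(m_*\rho)m=m^+\rho$.

Every application of a rule hierarchy in the sense of \cite{HO} yields a delta. Conversely, every delta is the effect of a reversible rewrite, namely its own application at the identity. Requiring reversibility therefore does not restrict the deltas to be merged.

\subsection{Merge Policies}

A \emph{fork} $(\delta,\epsilon)$ is a pair of deltas out of a common \emph{base} $X$. A \emph{square} completes it as follows; we do not require it to commute.
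\[
\begin{tikzcd}
X \arrow[r,"\delta"]\arrow[d,"\epsilon"'] & Y \arrow[d,"\alpha"]\\
Z \arrow[r,"\beta"'] & M
\end{tikzcd}
\]
We call $M$ the \emph{merge}, $\alpha$ the \emph{residual} of $\epsilon$, and $\beta$ the residual of $\delta$.

\begin{definition}
A \emph{policy} is a class of squares of finite deltas, closed under isomorphism, that contains at most one square on each fork up to isomorphism of $M$. If it contains one, the fork is \emph{accepted} and we write $(\delta,\epsilon)\mapsto(\alpha,\beta)$. We require three properties.
\begin{description}
\item[(U)] $(\delta,1)\mapsto(1,\delta)$ and $(1,\epsilon)\mapsto(\epsilon,1)$.
\item[(L)] The disjoint union of two squares of the policy belongs to the policy.
\item[(C)] Let $(\delta,\epsilon)\mapsto(\alpha,\beta)$. Then $(\delta'\delta,\epsilon)$ is accepted if and only if $(\delta',\alpha)$ is, and $(\delta',\alpha)\mapsto(\alpha',\beta')$ implies $(\delta'\delta,\epsilon)\mapsto(\alpha',\beta'\beta)$. The same holds with the branches exchanged.
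\end{description}
A policy is \emph{total} if it accepts every finite fork.
\end{definition}

A policy may favour one branch. The axioms are symmetric, however, so each of their consequences has a mirror image, which we use freely.

A \emph{witness} for a square is an isomorphism of spans $\alpha\delta\cong\beta\epsilon$. It matches the two accounts of the ancestry of each merged element. Witnessed squares can be pasted.

\begin{definition}
A policy is \emph{standard} if its squares carry witnesses, uniqueness and (C) hold for the witnessed squares, and it contains the following with their evident witnesses:
\begin{itemize}
\item the \emph{SqPO squares} $(\rho,m)\mapsto(m^+,m_*\rho)$ and their mirror images;
\item the \emph{PB squares}, which merge two restrictive deltas, given by $Y\to X$ and $Z\to X$, into $Y\times_X Z$, with the projections as restrictive residuals.
\end{itemize}
\end{definition}

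\section{Impossibility of Total Merging}\label{s:nogo}

In this section we work with finite sets and arbitrary policies, standard or not. We first show that the axioms fix the outcome of certain simple merges. We then find a merge that would have to be larger than itself.

A delta $X\dto Y$ is now a matrix of natural numbers. We display it as a list that gives, for each element of $Y$, the product of its ancestors. For instance,
\[
\sigma=\langle b,\ ab\rangle
\]
clones $b$ and fuses $a$ with one of the clones. All deltas are generated, under sum, composition and renaming, by the addition $\eta:0\dto1$, the deletion $\omega:1\dto0$, the cloning $\Delta:1\dto2$ and the fusion $\nabla:2\dto1$. Given $\delta:X\dto Y$ and $t:V\dto Y$, we write $[\delta,t]:X+V\dto Y$ for the block matrix.

In a fork $([\delta,t],\epsilon+1_V)$, the second branch does not touch the elements of $V$. We call them \emph{tags}.

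\begin{lemma}\label{l:tags}
If a policy on finite sets has $(\delta,\epsilon)\mapsto(\alpha,\beta)$, then
\begin{enumerate}
\item[(a)] $([\delta,t],\epsilon+1_V)\mapsto(\alpha,[\beta,\alpha t])$ for every $t:V\dto Y$;
\item[(b)] $\alpha\delta=\beta\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with (a) for $\delta=1$. Let $\iota_X:X\dto X+V$ be the addition of $V$. By (U) and (L), $(\iota_X,\epsilon)\mapsto(\epsilon+1,\iota_Z)$. Since $[1,t]\iota_X=1$, axioms (U) and (C) give
\[
([1,t],\epsilon+1)\mapsto(\epsilon,[1,t'])
\]
for a unique $t':V\dto Z$. Write $w(\epsilon):X\dto Z$ for the value of $t'$ when $V=X$ and $t=1$. In general $[1,t]=[1,1](1+t)$, and $(1+t,\epsilon+1)\mapsto(\epsilon+1,1+t)$ by (U) and (L). Hence $t'=w(\epsilon)t$.

It follows from (C), applied to the second branch, that $w(\epsilon'\epsilon)=w(\epsilon')w(\epsilon)$. By (U) and (L), $w$ fixes renamings and preserves sums. It fixes the deltas from and to the empty set, because these are unique. So it fixes all additions and deletions, and the $1\times1$ matrices $0$ and $1$. Any entry of a matrix can be extracted by composing with an addition and a deletion, so $w$ fixes all matrices with entries in $\{0,1\}$. Every span is the composite of two such matrices, one for each leg. Thus $w(\epsilon)=\epsilon$, which proves (a) for $\delta=1$.

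For general $\delta$, write $[\delta,t]=[1,t](\delta+1)$ and paste $(\delta+1,\epsilon+1)\mapsto(\alpha+1,\beta+1)$ with $([1,t],\alpha+1)\mapsto(\alpha,[1,\alpha t])$.

For (b), consider the fork $([\delta,\delta],\epsilon+1_X)$. By (a) it is sent to $(\alpha,[\beta,\alpha\delta])$. Since $[\delta,\delta]=\delta[1,1]$, it is also sent to $(\alpha,[\beta,\beta\epsilon])$. So some permutation $\theta$ of $M$ satisfies $\theta\alpha=\alpha$ and $\theta\alpha\delta=\beta\epsilon$.
\end{proof}

\begin{lemma}\label{l:delete}
Let a total policy on finite sets have $(\delta,\epsilon)\mapsto(\alpha,\beta)$, and let $\kappa$ delete a subset of $Y$. The merge of $(\kappa\delta,\epsilon)$ consists of the elements of $M$ with no $\alpha$-ancestor in that subset. Its residuals are the restrictions of $\alpha$ and $\beta$.
\end{lemma}

\begin{proof}
Let $A$ and $B$ be the merges of $(\omega,\omega)$ and $(\omega,\Delta)$. In the second square, the residual $\zeta:2\dto B$ of $\omega$ satisfies $\zeta\Delta=0$ by Lemma~\ref{l:tags}(b), so $\zeta=0$. By (U) and (L), the merge of $(\zeta,1+\omega)$ is then $A+B$. As $(1+\omega)\Delta=1$, this is also the merge of $(\omega,1)$, which is empty. Thus $A$ and $B$ are empty.

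Say that $\gamma$ is \emph{regular} if, for every deletion $\kappa$, the residual of $\kappa$ in the square on $(\kappa,\gamma)$ is the deletion of the elements that have a $\gamma$-ancestor deleted by $\kappa$. Regular deltas are closed under sum and composition. Renamings and $\eta$ are regular by (U), and we have just dealt with $\omega$ and $\Delta$. The merge of $(\omega+1,\nabla)$ is empty by Lemma~\ref{l:tags}(a), and pasting with the square on $(\omega,\omega)$ shows that the merge of $(\omega+\omega,\nabla)$ is empty too. So $\nabla$ is regular, and hence so is every delta.

Apply this to $\gamma=\alpha$ and use (C). The remaining residual is determined by Lemma~\ref{l:tags}(b).
\end{proof}

\begin{theorem}[Impossibility]\label{t:nogo}
There is no total policy on finite sets. The same holds if deltas are taken to be relations instead of spans.
\end{theorem}

\begin{proof}
Suppose there is one, and let $N$ be the size of the merge of $(\sigma,\sigma)$.

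Let $(\Delta,\Delta)\mapsto(\alpha,\beta)$ with merge $F$, and call the clones $0$ and $1$ in each branch. If we keep only clone $i$ in the first branch and clone $j$ in the second, we obtain the fork $(1,1)$. By Lemma~\ref{l:delete} and (U), $F$ therefore has an element $b_{ij}$ whose only ancestors are $i$ under $\alpha$ and $j$ under $\beta$, each with multiplicity one. These four elements are distinct, and $F$ may have others.

We have $\sigma=[1,t](\Delta+1_{\{a\}})$, where $t$ sends $a$ to clone $1$. So the square on $(\sigma,\sigma)$ is a $2\times2$ grid. Three of its squares are given by (L) and Lemma~\ref{l:tags}(a):
\[
\begin{tikzcd}[column sep=large]
\{b\}+\{a\} \arrow[r,"\Delta+1"]\arrow[d,"\Delta+1"'] & 2+\{a\} \arrow[r,"{[1,t]}"]\arrow[d,"\alpha+1"] & 2 \arrow[d,"\alpha"]\\
2+\{a\} \arrow[r,"\beta+1"]\arrow[d,"{[1,t]}"'] & F+\{a\} \arrow[r,"{[1,\alpha t]}"]\arrow[d,"{[1,\beta t]}"] & F\\
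2 \arrow[r,"\beta"] & F
\end{tikzcd}
\]
Hence the merge of $([1,\alpha t],[1,\beta t])$ has size $N$. At the end of both branches of this fork, delete the elements of $F$ other than the $b_{ij}$. By Lemma~\ref{l:delete}, the merge now has size at most $N$. Apart from summands $(\omega,\omega)$, the fork has become
\[
\bigl(\langle b_{00},\ b_{01},\ ab_{10},\ ab_{11}\rangle,\ \ \langle b_{00},\ ab_{01},\ b_{10},\ ab_{11}\rangle\bigr).
\]
The second branch does not touch $b_{10}$ and the first does not touch $b_{01}$. By Lemma~\ref{l:tags}(a), we can remove these two tags in turn without changing the merge. This leaves
\[
\bigl(\langle b_{00},\ a,\ ab_{11}\rangle,\ \ \langle b_{00},\ a,\ ab_{11}\rangle\bigr)\ \cong\ (1+\sigma,\ 1+\sigma),
\]
whose merge has size $N+1$. Thus $N+1\le N$, a contradiction.

Both lemmas and this argument hold verbatim for Boolean matrices.
\end{proof}

\begin{remark}
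The theorem excludes any total policy on finite graphs, simple or not, that merges edgeless versions into an edgeless version, since such a policy restricts to sets. It likewise excludes any total policy on finite hierarchies that creates no elements of a sort absent from both versions.

Both cloning and fusion are needed. Among deltas of finite graphs with monic left legs, the POs of partial morphisms \cite{Lowe93} form a total policy. Among those with monic right legs, the universal squares of the next section do (Example~\ref{e:basic} and Theorem~\ref{t:finite}).
\end{remark}

\section{The Least Standard Policy}\label{s:least}

In this section we identify the merges that every standard policy has to perform. We describe bipushouts of spans combinatorially, show that they preserve finiteness, and then derive all the finite ones from SqPO and PB squares. The signature is arbitrary, and objects may be infinite unless stated otherwise.

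\subsection{Universal Squares and Tilings}

Fix a fork of deltas $X\xleftarrow{l_i}D_i\xrightarrow{r_i}Y_i$, for $i=1,2$. The witnessed squares on it with fourth corner $W$ form a category $\mathrm{Sq}(W)$. Its arrows are the pairs of morphisms of spans, between the residuals, that respect the witnesses.

\begin{definition}
A witnessed square with fourth corner $M$ is \emph{universal}, or a bipushout, if composing with it is an equivalence from the category of spans $M\dto W$ to $\mathrm{Sq}(W)$, for every $W$. A fork is \emph{conflict-free} if it has a universal square.
\end{definition}

Universal squares are unique up to isomorphism. They obey the usual \emph{pasting lemma}: next to a universal square, a second square is universal if and only if the rectangle is, and the second fork is conflict-free if and only if the fork of the rectangle is.

\begin{definition}
A \emph{tiling} $\T$ is a span $A_1\leftarrow S\to A_2$ with arrows $A_i\to Y_i$ and $p_i:S\to D_i$, such that $l_1p_1=l_2p_2$ and $S$ is the PB $D_i\times_{Y_i}A_i$ for both $i$. Morphisms of tilings commute with all these arrows. We write $\pi_0\T$ for the PO $A_1+_S A_2$.
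\end{definition}

We read this definition as a jigsaw. An element $y$ of $Y_i$ is a \emph{tile} of side $i$, the elements $d$ of $r_i^{-1}(y)$ are its \emph{ports}, and $l_i(d)$ is the \emph{colour} of $d$. At each sort $c$, a tiling is a bipartite multigraph with vertices $A_1(c)+A_2(c)$ and \emph{links} $S(c)$. Each vertex is a copy of a tile and has exactly one link at each port. Each link connects two ports of the same colour. The arrows of $\Sig$ act by graph homomorphisms, and $\pi_0\T$ is the object of connected components. A morphism of tilings is bijective on the links at each vertex, so it is a covering map. Two parallel links count as a cycle.

By the definition of composition, an object of $\mathrm{Sq}(W)$ amounts to a tiling with an arrow $\pi_0\T\to W$, the residuals being $Y_i\leftarrow A_i\to W$. Composing a square $(\T,\pi_0\T\to M)$ with a span $M\leftarrow N\to W$ gives the tiling $N\times_M\T$, and
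\begin{equation}\label{e:stable}
\pi_0(N\times_M\T)\cong N\times_M\pi_0\T .
\end{equation}
The category of tilings is the pseudo-pullback of two colimit-preserving functors $\C/Y_i\to\C/X$. It is thus accessible \cite[Theorem 5.1.6]{MP} and cocomplete, hence complete \cite[Corollary 2.47]{AR}. We write $\U$ for its final object.

A \emph{cell} of sort $c$ is a tiling with $\pi_0\T\cong\Sig(c,-)$. It consists of one connected graph $T_f$ for each arrow $f$ out of $c$. We call $T_{\mathrm{id}}$ its \emph{top} and the rest its \emph{boundary}. Every component of a tiling is the top of a cell, obtained by pulling back along the corresponding arrow $\Sig(c,-)\to\pi_0\T$.

\begin{lemma}\label{l:criterion}
A fork is conflict-free if and only if none of its tilings has a cycle. In that case the universal square is given by $\U$, with $M=\pi_0\U$, and $M(c)$ is in bijection with the isomorphism classes of cells of sort $c$.
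\end{lemma}

\begin{proof}
Suppose that no tiling has a cycle. A connected covering of a tree is an isomorphism, so the unique morphism $\T\to\U$ induces $\T\cong\pi_0\T\times_M\U$. Together with \eqref{e:stable}, this shows that $\T\mapsto(M\leftarrow\pi_0\T\to W)$ is inverse to composition with $\U$. It also shows that every cell is the PB of $\U$ along a unique element of $M$.

Conversely, let a tiling $\mathbb{V}$ over $M$ be a universal square. Taking $W=1$, the functor $N\mapsto N\times_M\mathbb{V}$ from $\C/M$ to tilings is an equivalence. It inverts the inclusion of the image of $\pi_0\mathbb{V}\to M$, so this arrow is surjective. Pulling back along a surjection reflects isomorphisms. By \eqref{e:stable}, $\pi_0$ therefore reflects isomorphisms of tilings.

If some tiling has a cycle, take a cell with a cycle in its top, and a vertex $a$ of that top. Replace each $T_f$ by its universal cover based at $f\cdot a$. Based universal covers are functorial, so we obtain another cell. Its projection to the first cell is inverted by $\pi_0$ but is not an isomorphism, a contradiction.
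\end{proof}

\begin{example}\label{e:basic}
If $r_1$ is a mono, the vertices of side $1$ have degree at most one, so the fork is conflict-free. Each component then has at most one vertex of side $2$, so the residual of the first delta again has a monic right leg. In the same way, the residual of a restrictive delta is restrictive.

If both deltas are restrictive, a tiling is just an object over $D_1\times_X D_2$. Hence PB squares are universal. A tiling of $(\rho,m)$ consists of $A_1\to R$ and $A_2\to G$ with $P\times_R A_1\cong L\times_G A_2$ over $L$. By the universal property of the PBC, it has a unique morphism to the tiling $R\leftarrow P\to G^-$. Hence SqPO squares are universal.
\end{example}

\subsection{Finiteness and Decidability}

The \emph{size} of a fork is the total number of elements of its five objects. We put $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. The class $h$-NEXPTIME is nondeterministic time $\exp_h(n^{O(1)})$.

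\begin{lemma}\label{l:sets}
Conflict-freeness of a fork of finite sets of size $n$ is decidable in polynomial time. When it holds, connected tilings have size at most $2^{n^{O(1)}}$.
\end{lemma}

\begin{proof}
Repeatedly discard any tile that has a port whose colour occurs on no remaining tile of the other side. Call the remaining tiles \emph{live}. Tilings use only live tiles. Conversely, any partial tiling made of live tiles can be completed, by repeatedly attaching fresh copies of live tiles to its unused ports.

Form a directed graph on the ports of live tiles. It has an arc $d\to d'$ when $d'$ lies on the side opposite to $d$, and the tile of $d'$ has a port other than $d'$ with the colour of $d$. A non-backtracking walk in a tiling gives a directed walk, by recording the port through which it leaves each vertex. Conversely, a directed cycle gives a ring of live tiles, which we can complete. So the fork is conflict-free exactly when this directed graph is acyclic. In that case, degrees and lengths of paths in tilings are at most $n$.
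\end{proof}

\begin{theorem}\label{t:finite}
Fix a signature of height $h$. The universal square of a conflict-free fork of finite size $n$ is finite, of size at most $\exp_{h+2}(n^{O(1)})$. For $h\ge1$, conflict-freeness of finite forks is in co-$h$-NEXPTIME.
\end{theorem}

\begin{proof}
Let $c$ be a sort. Let $B=(T_f)_{f\ne\mathrm{id}}$ be a finite candidate for a boundary: a tiling with one component for each non-identity arrow $f$ out of $c$, in which $g$ maps $T_f$ to $T_{gf}$. We define a fork of sets $\Phi_B$.

A tile of side $i$ is a tile $y\in Y_i(c)$ together with vertices $a_f$ of $T_f$, such that $a_f$ is a copy of $f\cdot y$ and $g\cdot a_f=a_{gf}$. Its ports are those of $y$. The colour of a port $d$ is $(l_i(d),(s_f)_f)$, where $s_f$ is the link of $a_f$ at the port $f\cdot d$. Two ports on opposite sides have the same colour precisely when a link between them can be mapped to all the $T_f$. So the tilings of $\Phi_B$ are exactly the ways of extending $B$ to a tiling by a graph of sort $c$. The size of $\Phi_B$ is polynomial in $n$ and $|B|$.

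Suppose that no tiling has a cycle at a sort of height less than $j$. We claim that all components at these sorts have size at most $\exp_j(n^{O(1)})$. Such a component is the top of a cell, whose boundary $B$ has size at most $\exp_{j-1}(n^{O(1)})$ by induction. It is thus a connected tiling of the conflict-free fork $\Phi_B$, and Lemma~\ref{l:sets} proves the claim.

If the fork is conflict-free, cells therefore have size at most $\exp_{h+1}(n^{O(1)})$. There are at most $\exp_{h+2}(n^{O(1)})$ of them, which bounds $M$ and $\U$ by Lemma~\ref{l:criterion}.

To detect a conflict, guess a sort $c$ and a candidate $B$ of size at most $\exp_h(n^{O(1)})$, and test $\Phi_B$ by Lemma~\ref{l:sets}. A conflict of $\Phi_B$ gives a tiling with a cycle. If some tiling has a cycle, the claim applied to a sort of least height with a cycle shows that a successful guess exists.
\end{proof}

\subsection{Generation by SqPO Rewrites and Pullbacks}

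\begin{theorem}[Least policy]\label{t:least}
For every signature, the universal squares on finite forks form a standard policy, and this policy is contained in every standard policy.
\end{theorem}

\begin{proof}
The squares are finite by Theorem~\ref{t:finite}. Axiom (U) is clear and (C) is the pasting lemma. Axiom (L) holds because a tiling of a sum of forks is a sum of tilings. Example~\ref{e:basic} shows that the policy is standard.

Now fix any standard policy, and call a finite fork \emph{good} if the policy gives it a universal square. By (C) for witnessed squares and the pasting lemma, we have the following rule and its mirror image:
\begin{equation}\tag{$*$}
\text{if $(\delta,\epsilon)\mapsto(\alpha,\beta)$ is good, then $(\delta'\delta,\epsilon)$ is good if and only if $(\delta',\alpha)$ is good.}
\end{equation}
We must show that every finite conflict-free fork is good.

\smallskip\noindent\emph{Step 1: contexts.} Apply $(*)$ to an SqPO square: $(m_*\rho,\epsilon)$ is good if and only if $(\rho,\epsilon m)$ is. This has two consequences.
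\begin{enumerate}
\item[(i)] If $\epsilon m$ is an addition, then $(m_*\rho,\epsilon)$ is good.
\item[(ii)] If $(\rho,\rho')$ is good, then so is $(m_*\rho,m_*\rho')$. Indeed, $(m_*\rho')m$ is $\rho'$ followed by an addition.
\end{enumerate}
In (ii), comparing the two ways of pasting shows that the new residuals are obtained from the old ones by SqPO rewriting at the right-hand instances $m^+$.

\smallskip\noindent\emph{Step 2: reduction to one sort.} We use induction on the number of sorts inhabited in the fork; the empty fork is good. Let $c$ be an inhabited sort of greatest height. Write $(-)^<$ for the removal of all elements of sort $c$, and $m:X^<\rightarrowtail X$ for the inclusion. Restriction to the other sorts preserves final tilings, since extension by the empty set is left adjoint to it. So it preserves universal squares. Call a delta \emph{pure} if both its legs are bijective at all sorts other than $c$. It follows that, in a universal square, the residual of a pure delta is pure.

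Each branch $\delta=(X\leftarrow D\to Y)$ factors as $\delta^c\circ m_*\delta^<$ with $\delta^c$ pure. To see this, write $m_*\delta^<=(X\leftarrow G^-\to G^+)$. The PBC provides an arrow $D\to G^-$, and we take
\[
\delta^c=(G^+\leftarrow D+_{D^<}Y^<\to Y).
\]
The apex of the composite is $D$, as one checks separately at $c$ and at the other sorts.

Factoring both branches gives a $2\times2$ grid. Its first fork $(m_*\delta^<,m_*\epsilon^<)$ is good by induction and (ii). The two adjacent forks are good by (i), because $\delta^cm^+$ is the addition $Y^<\rightarrowtail Y$, and similarly for $\epsilon$. The last fork is finite, is conflict-free by the pasting lemma, and consists of pure deltas.

It remains to treat such a fork. Its objects share one part $B$ at the sorts other than $c$. An object with this part is a set typed by $I$, where $I$ is the set of compatible families $(b_f)_{f\neq\mathrm{id}}$ in $B$ to which an element of sort $c$ can be attached. The resulting embedding $\Set/I\to\C$ preserves PBs, SqPO rewrites and universal squares: in each case $B$ is unchanged and the construction for sets takes place at $c$. From now on we work with finite typed sets, where $m_*\rho=\rho+1$.

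\smallskip\noindent\emph{Step 3: sums, tags and restrictive deltas.} A sum of good forks is good, by a $2\times2$ grid of instances of (i) and (ii). The fork $([1,t],\epsilon+1)$ is good by (i). Hence, by pasting, $([\delta,t],\epsilon+1)$ is good whenever $(\delta,\epsilon)$ is.

Next, every fork with a restrictive delta is good. After a PB square, we may assume that the other delta is expansive, and so a composite of additions and deltas $\nabla+1$. Residuals of restrictive deltas are restrictive. It therefore suffices to treat $(\rho+\rho',\nabla)$, where $\rho$ and $\rho'$ are restrictive deltas on one element. The fork $(\rho+1,\nabla)$ is good, its second element being a tag, and the residual of $\nabla$ is $[1,\rho]=[1,1](1+\rho)$. The fork $(1+\rho',1+\rho)$ has a PB square, in which the residual of $1+\rho'$ has the form $1+\rho''$. Finally, $(1+\rho'',[1,1])$ is good, its first summand consisting of tags.

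\smallskip\noindent\emph{Step 4: pruning leaves.} Let $(\delta,\epsilon)$ be conflict-free, and let $S$ be the finite set of links of its final tiling. We use induction on $(|S|,|X|)$, ordered lexicographically. If $X$ is empty, both deltas are additions and the fork is good.

By Step 3 and $(*)$, we may \emph{cancel} a restrictive first factor of either branch, replacing the other branch by its residual. This preserves conflict-freeness. It also preserves $S$, which is the apex of the diagonal $X\dto M$, because precomposition with a restrictive delta does not change an apex.

If some colour has no port on one side, that branch begins by deleting it. Cancelling this deletion decreases $|X|$.

Otherwise all tiles are live, so $S$ is not empty and the finite forest $\U$ has a vertex of degree one. Its tile $y$, say on the side of $\epsilon$, has a single port, of some colour $x$. Then $\epsilon$ first clones $x$ into $x$ and $x'$, and continues with a delta $\epsilon'+1_{\{x'\}}$ in which $x'$ becomes $y$. Cancelling the cloning leaves a fork of the form $([\delta',t],\epsilon'+1_{\{x'\}})$. Removing the copies of $y$ and their links is an equivalence from its tilings to those of $(\delta',\epsilon')$. So $(\delta',\epsilon')$ is conflict-free and has fewer links. It is good by induction, and Step 3 restores the tag $x'$.
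\end{proof}

The fork $(\nabla,\nabla)$, in which both branches fuse the same two elements, has a tiling with two parallel links and so is a conflict. One might hope to accept it by keeping the fused element, but no standard policy can do so.

\begin{proposition}
If a standard policy on finite sets accepts $(\nabla,\nabla)$, then no element of the merge descends from the fused elements.
\end{proposition}

\begin{proof}
The \emph{weight} of an element of a merge is its number of ancestors in the base, with multiplicity. Let the base be $\{u,v\}$, suppose that the merge is not empty, and let $k$ be the greatest weight. By Theorem~\ref{t:least} and Example~\ref{e:basic}, we can extend a branch by a restrictive delta, or cancel a restrictive first factor, without losing acceptance or increasing the greatest weight.

Extend the second branch to $\Delta\nabla$. This equals the cloning of $u$ and $v$ followed by $\langle u_0v_0,u_1v_1\rangle$. Cancelling the cloning turns the first branch into $\langle u_0v_0,u_0v_1,u_1v_0,u_1v_1\rangle$. After deleting two of these tiles, we find that
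\[
\bigl(\langle u_0v_1,\ u_1v_0\rangle,\ \langle u_0v_0,\ u_1v_1\rangle\bigr)
\]
is accepted with weights at most $k$.

On the other hand, fusing $u_0$ and $v_1$ into $z$ is conflict-free against the second branch, and leaves the fork $(\langle z,u_1v_0\rangle,\langle zu_1v_0\rangle)$. By Lemma~\ref{l:tags}(a), this has the same merge as $(\nabla,\nabla)$, with each factor $uv$ of an ancestry replaced by $zu_1v_0=u_0v_1u_1v_0$. So $2k\le k$, and $k=0$.
\end{proof}

\section{Complexity of Merging in Hierarchies}\label{s:complexity}

In this section we show that both bounds of Theorem~\ref{t:finite} are attained on chains of graphs. The idea is to force a tiling at one level to walk around a tiling at the level that types it, branching at every step. The size of one tree then becomes the depth of the next.

\subsection{Kits and Their Unfoldings}

A \emph{kit} is a delta of finite sets $X\leftarrow D\to Y$ with a fixed-point-free involution $x\mapsto\bar x$ on its colours. A morphism of kits is a triple of functions that commutes with this structure. A functor from $\Sig$ to kits defines a fork in $\C$: the first delta is given by the kits, and the second fuses each $x$ with $\bar x$.

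In a tiling of this fork, each vertex of side $2$ has two links, which we regard as a single \emph{joint}. At each sort we thus obtain an \emph{assembly}: a set of copies of tiles whose ports are paired by joints, each pairing a colour $x$ with $\bar x$. A tiling is a functorial family of assemblies. Its maps act on tiles and ports through the morphisms of kits, and send joints to joints.

Let $K$ be a kit with a distinguished \emph{root} tile that has one port. Order the ports of each tile cyclically, and write $d^+$ for the successor of $d$. The \emph{unfolding} $K'$, with its morphism $\tau:K'\to K$, is defined as follows.
\begin{itemize}
\item Over each colour $x$ lie two colours $x^{\mathrm{in}}$ and $x^{\mathrm{out}}$. The involution exchanges $x^{\mathrm{out}}$ and $\bar x^{\mathrm{in}}$. An \emph{input} or \emph{output} over a port of colour $x$ is a port of colour $x^{\mathrm{in}}$ or $x^{\mathrm{out}}$ respectively.
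\item For each port $d$ of a tile $y$ other than the root, there is an \emph{inner} tile over $y$. It has one input, over $d$, and four outputs, over $d^+$, named by the elements of $\{0,1\}^2$.
\item Over the root lie a new root, with a single output, and a \emph{leaf}, with a single input.
\end{itemize}

\begin{lemma}\label{l:unfold}
Let $T$ be an assembly of $K$ that is a tree with $k$ joints and exactly one copy of the root. Up to isomorphism, there is exactly one connected assembly $T'$ of $K'$ with a map to $T$. It consists of the root, joined to a complete $4$-ary tree with $2k-1$ levels of inner tiles. The image in $T$ of a vertex or joint depends only on its level.
\end{lemma}

\begin{proof}
Walk in $T$ from the root, always leaving by $d^+$ after entering by $d$. This is the Euler tour $e_0,\dots,e_{2k-1}$, which crosses each joint once in each direction and ends at the root.

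Orient each joint of $T'$ from output to input. It then lies over some $e_i$. If $i<2k-1$, it enters the inner tile determined by $e_i$, whose outputs lie over $e_{i+1}$. If $i=2k-1$, it enters a leaf. Likewise, it comes from a root if $i=0$, and otherwise from an inner tile whose input lies over $e_{i-1}$. No tile has two inputs, so $T'$ is the stated tree. Conversely, that tree is an assembly over $T$.
\end{proof}

Given $p\ge1$, let $T_0$ be a path with $p$ joints, rooted at one end. Let $K_0$ be the kit with one tile for each of its vertices and a different colour on each port. Put $K_j=K_{j-1}'$ and $T_j=T_{j-1}'$. The kit $K_j$ has size $2^{O(j)}p$, while $T_j$ has $k_j\ge\exp_j(p)$ joints, because $k_j\ge4^{2k_{j-1}-1}$.

Every assembly of $K_1$ has a unique map to $T_0$, since each tile and colour of $K_0$ occurs exactly once in $T_0$. By induction, in any family of assemblies over $K_h\to\dots\to K_1$, every component at level $j$ is therefore a copy of $T_j$.

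\subsection{Lower Bounds}

\begin{theorem}[Complexity]\label{t:complexity}
Fix $h\ge1$ and consider forks of finite hierarchies of graphs of shape $G_h\to\dots\to G_1$.
\begin{enumerate}
\item[(a)] There are conflict-free forks of size $O(p)$ whose merge, under every standard policy, has at least $\exp_{h+2}(p)$ edges.
\item[(b)] Conflict-freeness is co-$h$-NEXPTIME-complete under polynomial-time reductions.
\end{enumerate}
If $h$ is part of the input, conflict-freeness is TOWER-complete under elementary reductions. All the lower bounds hold even if the second branch only fuses elements in pairs.
\end{theorem}

\begin{proof}
We define our forks by kits. At each level $j<h$, both the nodes and the edges are given by $K_j$, with identities as source and target maps and $\tau$ as typing. In any tiling, the nodes at these levels form forests. The edges do too, because the source map is a covering. It remains to choose the kits at level $h$.

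\smallskip\noindent\emph{Size.} Take $K_h$ for the nodes. For the edges, take $K_h'$ with its leaf replaced by two distinct copies. Source and target are both $\tau$, and edges are typed by $\tau\tau$. By Lemma~\ref{l:unfold} there are no cycles. Each way of choosing between the two copies, at each of the $4^{2k_h-1}\ge\exp_{h+1}(p)$ leaves of $T_h'$, gives a different cell. Lemma~\ref{l:criterion} and Theorem~\ref{t:least} now give (a).

\smallskip\noindent\emph{Dominoes.} A domino system is a finite set $\Omega$ with two binary relations $\mathsf H$ and $\mathsf V$. A \emph{solution} of size $N$ is a map $\gamma:\mathbb{Z}_N^2\to\Omega$ such that, for all $z$,
\[
\gamma(z)\ \mathsf H\ \gamma(z+(1,0))\qquad\text{and}\qquad\gamma(z)\ \mathsf V\ \gamma(z+(0,1)).
\]
We use \cite[Theorem 6.1.2]{BGG}. For a nondeterministic one-tape Turing machine, in a normal form that costs polynomial overhead, it gives a domino system and a linear-time translation of inputs into words over $\Omega$ with two properties. If an input is accepted in time and space $s$, then for every $N\ge s+2$ there is a solution whose bottom row begins with the translated word. If it is not accepted, there is no such solution of any size $N\geq 2$.

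We replace the condition on the bottom row by a condition $\gamma(0,0)=w_0$. To do so, add a fresh copy of each letter of the word, which behaves like the original except that each copy but the last must have the next copy to its right.

For a language in $h$-NEXPTIME and an input, choose $p$, polynomial in the length of the input, such that $\exp_h(p)$ exceeds this length and the time and space bounds by at least two. Let $N=2^{2k_{h-1}-1}\ge\exp_h(p)$. We build a fork that has a conflict exactly when there is a solution of size $N$ with $\gamma(0,0)=w_0$.

\smallskip\noindent\emph{Nodes.} Take $K_h$ with its leaf replaced by one copy for each $w\in\Omega$. Read the names of the outputs along a branch of $T_h$ as pairs of binary digits, least significant first. The leaves are then indexed by $\mathbb{Z}_N^2$, and a component of this sort is a copy of $T_h$ with an arbitrary map $\gamma:\mathbb{Z}_N^2\to\Omega$.

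\smallskip\noindent\emph{Edges.} The edge kit compares the tree at the source of an edge with the tree at its target. Its \emph{states} are two symbols $o$ and $\ast$, and the pairs $(R,q)$ of a relation $R\in\{=,\mathsf H,\mathsf V\}$ and a carry $q\in\{0,1\}^2$. Its colours are the pairs of a node colour and a state. The involution keeps the state, and source and target both forget it. The tiles are as follows; the source and target of a tile or port coincide unless stated otherwise.
\begin{itemize}
\item Over the root lies a \emph{start} tile with six outputs, all over the port of the root. Their states are $(=,(0,0))$, $(\mathsf H,(1,0))$, $(\mathsf V,(0,1))$, $o$, $\ast$ and $\ast$.
\item Over each inner tile, for each $(R,q)$, lies a tile with one input of state $(R,q)$ and one output for each $b\in\{0,1\}^2$. Write $b+q=b'+2q'$ with $b',q'\in\{0,1\}^2$. This output has source $b$, target $b'$ and state $(R,q')$.
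\item Over each inner tile lies a tile with one input and one output, both of state $o$, the output lying over $(0,0)$.
\item Over each inner tile lies a \emph{return} tile, with two inputs of state $\ast$ and no output.
\item For each $(R,q)$ and each $(w,w')\in R$, there is a tile with source the leaf $w$, target the leaf $w'$, and a single input of state $(R,q)$. Over the leaf $w_0$ there is also a tile with a single input of state $o$.
\end{itemize}
The four outputs of an inner tile have the same colour and the same image under $\tau$, and so do the inputs of the leaves. Source and target are therefore morphisms of kits that agree after composition with $\tau$. For $h>1$, this common composite types the edges. We have defined a fork of hierarchies of size $2^{O(h)}p+O(|\Omega|^2)$.

\smallskip\noindent\emph{Correctness.} Suppose that a tiling has a cycle, necessarily among the edges of level $h$. Give each vertex the level of its source in $T_h$. Every joint goes down exactly one level from output to input, so a deepest vertex of the cycle has two inputs. It is thus a return tile, and it is joined to a start tile, since no other tile has an output of state $\ast$.

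Let $\gamma$ and $\gamma'$ label the trees at the source and target of this start tile. Below its output of state $(R,q)$, the tiles perform binary addition of $q$ along every branch. So for each $z$ they reach a tile whose source is the leaf at $z$ and whose target is the leaf at $z+q$. Hence $\gamma(z)\,R\,\gamma'(z+q)$. The three such outputs show that $\gamma=\gamma'$ and that $\gamma$ is a solution. The output of state $o$ shows that $\gamma(0,0)=w_0$.

Conversely, let $\gamma$ be such a solution. Take one copy of $T_j$ at each sort of level $j<h$, and $T_h$ labelled by $\gamma$ for the nodes of level $h$. For the edges, take one start tile and complete its first four outputs as above; the tiles needed at the leaves exist because $\gamma$ is a solution with $\gamma(0,0)=w_0$. Join its last two outputs to a single return tile. The source and target of each vertex lie at the same level of $T_h$, so they have the same image in $T_{h-1}$. We obtain a tiling, in which the two joints of state $\ast$ form a cycle.

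With Lemma~\ref{l:criterion} and Theorem~\ref{t:finite}, this proves (b).

\smallskip\noindent\emph{Unbounded depth.} The class TOWER \cite{Schmitz} consists of the problems decidable in time bounded by a tower of exponentials of elementary height. It is closed under complement. Given such a problem, we run the reduction above with an elementary value of $h$, which takes elementary time. For membership, note that the exponents hidden in the proof of Theorem~\ref{t:finite} are polynomial in the size of $\Sig$. Trying all guesses thus takes time bounded by a tower of height $O(h+n)$.
\end{proof}

\begin{remark}
This cost depends only on the part of the corpus that is involved in fusions. Let $H\subseteq X$ be generated by the colours of the tiles with at least two ports, and restrict each delta to $H\leftarrow l_i^{-1}(H)\to r_i(l_i^{-1}(H))$. The remaining tiles keep all their ports, so tilings of the restricted fork are tilings of the original one. Conversely, consider a cell with a cycle in its top. In each of its graphs, either every link meets a vertex of degree at least two, or there is a single link, which is the image of a link of the top. All its colours therefore lie in $H$. So the restricted fork is conflict-free exactly when the original one is. When the restricted fork has bounded size, conflicts are detected in time polynomial in the size of the corpus.
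\end{remark}

\section{Conclusions}

We have studied whether two features of an audit trail, the composition of deltas and the merging of versions, can be made to agree. When deltas can both clone and fuse, no total merge of finite sets satisfies our axioms. For hierarchies of multigraphs, SqPO rewrites and pullbacks generate a partial merge, which is exactly the bipushout of spans. We have determined, for chains of every depth, the complexity of detecting its conflicts and the height of the tower that bounds its size.

The impossibility theorem does not cover systems that consult identifiers or uncompressed logs, or that add new states to represent conflicts. Our other results concern multigraphs, and their analogues for simple graphs, where fusing nodes also collapses edges, remain open. It would also be useful to find conditions on rule hierarchies that allow both cloning and fusion and keep the merge polynomial in size.

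\end{document}
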